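# Using Euclidean Geometry to Determine the Robust Sample Complexity of Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn a polynomial classifier that withstands Euclidean perturbations. Suppose data in the unit ball of $\mathbb{R}^d$ is separated by a polynomial of fixed degree $p$ whose zero set is farther than $r$ from the data, and the learner must withstand perturbations of size $\rho\le r$. For $r$ below a constant, the optimal sample size for error $\varepsilon$ and confidence $1-\delta$ is
$$\Theta\Big(\frac1\varepsilon\Big(d^{p-1}\min\Big\{d,\frac1{r^2-\rho^2}\Big\}+\log\frac1\delta\Big)\Big).$$
No further assumption is made on the distribution or the coefficients. The best previous upper bound for general $p$ was linear in the number of coefficients, $\Theta(d^p)$. That bound is optimal at $\rho=r$, but giving up any fixed fraction of a fixed radius saves a factor of order $d$.

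## 1 Introduction

This paper studies how the distance from the data to a polynomial decision boundary affects learning. For hyperplanes the answer is classical: a margin $r$ replaces the dimension $d$ by $1/r^2$ [20]. Lifting to monomials turns a polynomial into a hyperplane, but it changes distances. The resulting margin bounds therefore do not describe perturbations of the input.

Watkins and Phillips [21] emphasized this difficulty. They studied *inflated polynomials*, the Minkowski sums of polynomial surfaces with balls, and used a VC dimension bound of $O(dp^{O(d)})$ to show that polynomial classifiers are robustly learnable. Montasser [17] and Hanneke and Shaeiri [14] have since shown that every class is robustly learnable from a number of samples linear in its VC dimension. For fixed degree $p$ this gives $O((d^p+\log\frac1\delta)/\varepsilon)$. None of these bounds improves as the data moves away from the boundary.

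**Two radii.** We assume that the data avoids the $r$-inflation of the true boundary, and we ask for robustness at radius $\rho\le r$. The case $\rho=0$ is ordinary learning with a margin in the input space. The case $\rho=r$ is the setting of [21]. Intermediate radii are studied under the name *tolerant* learning [4, 7], and were used for polynomials in [6] to obtain efficient algorithms. The sample bounds in those works are also at least linear in the VC dimension.

**Results and techniques.** Write
$$\nu=d^{p-1}\min\Big\{d,\frac1{r^2-\rho^2}\Big\},$$
with $\nu=d^p$ when $\rho=r$. We prove the following.

**Theorem 1** *For every degree $p\ge1$ there is a constant $r_p>0$ such that, for all $d\ge1$, $0<r\le r_p$, $0\le\rho\le r$ and $\varepsilon,\delta\in(0,\frac1{100})$, the non-agnostic robust sample complexity of polynomials of degree at most $p$ is*
$$\Theta_p\Big(\frac{\nu+\log(1/\delta)}{\varepsilon}\Big).$$
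*The upper bound holds for all $r\le1$.*

For example, robustness at radius $(1-\tau)r$ costs order $d^{p-1}/(\tau r^2)$ samples at constant accuracy, until this reaches the number of coefficients. In the agnostic setting the answer is $\nu/\varepsilon^2$ up to logarithms (Theorem 10).

The upper bound faces two obstacles. First, distance to the zero set gives no lower bound on $|P|/|\nabla P|$, as $z_1^2+\eta$ shows for small $\eta>0$. Second, the adversary chooses its perturbation after seeing the classifier.

Our learner labels flat discs of radius about $\sqrt{r^2-\rho^2}$ in place of points. It does so with random averages of polynomials fitted to subsamples. If deleting an example changes such an average substantially on a disc, then either the value at the center is large compared with the gradient, or the gradient itself changes. Both events are rare because partial derivatives lie in a space of dimension only $\Theta(d^{p-1})$. To control the second event we construct averaging weights that are stable relative to the local size of the polynomial.

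## 2 Background, Definitions, and Prior Work

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. Implied constants are absolute unless they carry a subscript $p$.

**Polynomials.** Let $\mathcal P_p$ be the space of real polynomials of degree at most $p$ on $\mathbb R^d$. Its sign classifiers have VC dimension $\binom{d+p}{p}$. Throughout,
$$M=\dim\mathcal P_{p-1}=\binom{d+p-1}{p-1}.$$

**Safe examples.** Examples $(x,y)$ lie in $B(0,1)\times\{\pm1\}$. Following [21], an example is *$\rho$-safe* for a function $h$ if $yh(z)>0$ for all $z\in B(x,\rho)$. The *$\rho$-error* of $h$ under a distribution is the probability that an example is not $\rho$-safe. A sample or distribution is *$r$-realizable* if some $P\in\mathcal P_p$ has $r$-error zero on it.

### 2.1 Sample Complexity

The *non-agnostic robust sample complexity* is the least $m$ for which some learner, given $m$ independent examples from any $r$-realizable distribution, has $\rho$-error at most $\varepsilon$ with probability at least $1-\delta$. The learner knows $p,r,\rho$ and may output any classifier. In the *agnostic* version the distribution is arbitrary, and the $\rho$-error may exceed the best $r$-error in $\mathcal P_p$ by at most $\varepsilon$. As is customary, we suppress measurability conditions.

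Learning all labelings of $n\ge2$ points requires $\Omega((n+\log\frac1\delta)/\varepsilon)$ samples, and $\Omega((n+\log\frac1\delta)/\varepsilon^2)$ in the agnostic setting [3].

For $p=1$, the upper bound in Theorem 1 follows from the classical leave-one-out analysis of maximum-margin hyperplanes [20]. A similar dependence on the slack appears for coresets [13]. For higher degree, the closest work we know is that of Bubeck, Li and Nagaraj [10]. They show that fitting $n$ randomly labeled spherical or Gaussian points forces Lipschitz constant $\Omega_p(\sqrt{n/d^{p-1}})$; see also [11]. Those results need random data and concern function values. Our lower bound uses their interpolating polynomial.

### 2.2 Methods of Bounding Sample Complexity

**Leave-one-out argument.** An example in a sample is a *leave-one-out error* if it is not $\rho$-safe for the classifier learned from the other examples. Suppose a learner ignores the order of its input and makes at most $q$ such errors on every $r$-realizable sample. By symmetry, its expected $\rho$-error from $m$ examples is at most $q/(m+1)$.

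Moreover, a majority vote of its outputs on the prefixes of lengths $m/4,\dots,m-1$ has $\rho$-error $O((q+\log\frac1\delta)/m)$ with probability $1-\delta$. This is [1, Theorem 2.1], applied to the robust loss as in [14, Section 1.1]. From [14, 17] we also take the idea of aggregating over subsamples and fixing one witness for each leave-one-out error.

**Rademacher argument.** Let $\sigma$ be uniform in $\{\pm1\}^q$. We use two standard facts [9]. A range space of VC dimension $k$ on $\{1,\dots,q\}$ satisfies $\mathbb E\sup_R\sum_{i\in R}\sigma_i=O(\sqrt{kq})$. For a bounded set $V\subset\mathbb R^q$ and $L$-Lipschitz functions $\psi_i$, the contraction principle gives
$$\mathbb E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le L\,\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i .$$

### 2.3 Inequalities for Real Polynomials

Suppose $P$ has degree at most $p$ and $|P|\le1$ on a ball $B(c,s)$ of any dimension. The following hold by restricting to segments and using the univariate inequalities [8].

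- **Markov:** $|\nabla P|\le2p^2/s$ on the ball. In one variable the bound is $p^2/s$.
- **Bernstein:** $|\nabla P(c)|\le p/s$.
- **Chebyshev:** $|P|\le(2R/s)^p$ on $B(c,R)$ for $R\ge s$.

## 3 New Bounds for Robust Polynomial Classifiers

We first construct a learner with few leave-one-out errors, and then a matching hard configuration.

### 3.1 Upper Bound on Leave-One-Out Errors via Stable Averages

Let $d\ge2$ and $0\le\rho<r\le1$. Set $r'=(r+\rho)/2$ and $\kappa=\sqrt{r'^2-\rho^2}$, so that
$$\tfrac14(r^2-\rho^2)\le\kappa^2\le r-\rho\le1 .$$

**Discs.** A *disc* is a $(d-1)$-dimensional ball of radius $\kappa$ that lies in an affine hyperplane and is contained in $B(0,2)$. For a disc $D$, let $c_D$ be its center and let $\|P\|_D=\max_D|P|$. Write $\nabla_DP$ for the component of the gradient parallel to $D$.

**Lemma 2** *Any labeling of the discs by $\pm1$ yields a classifier $h$ for which $(x,y)$ is $\rho$-safe whenever all discs in $B(x,r')$ have label $y$.*

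**Proof.** Set $h(z)=1$ if there is an $x'\in B(0,1)\cap B(z,\rho)$ such that all discs in $B(x',r')$ are positive. Otherwise set $h(z)=-1$. The claim is immediate for $y=1$.

Suppose $y=-1$ and some $z\in B(x,\rho)$ has $h(z)=1$, with witness $x'$. Then $|x-x'|\le2\rho$. A disc centered at $(x+x')/2$ and orthogonal to $x-x'$ lies in both $B(x,r')$ and $B(x',r')$, because $\rho^2+\kappa^2=r'^2$. It would have both labels. □

**Normalization.** Next we bound the ratio between the largest and smallest values that a separator needs. Put $K=16p^2(64p^2/\kappa^2)^p$.

**Lemma 3** *For every $r$-realizable sample there is a $Q\in\mathcal P_p$ with $|Q|\le K$ on $B(0,2)$ and $yQ\ge1$ on $B(x,r')$ for each example $(x,y)$.*

**Proof.** Let $P\neq0$ realize the sample. Set $R=16p^2$ and $s=\kappa^2/2\le r-r'$. Scale $P$ so that $\max_{B(0,R)}|P|=1$, attained at $t_0u$ with $|u|=1$ and $0\le t_0\le R$.

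Fix $z\in B(0,2)$ and let $g(t)=P(z+tu)$. The point $z+t_0(1-2/R)u$ lies in $B(0,R)$, within distance $4$ of $t_0u$. By Markov's inequality, $|P|\ge1/2$ there. Chebyshev's inequality then gives $\max_{[-s,s]}|g|\ge\frac12(s/2R)^p$.

By Markov's inequality again, $|g|$ is at least half of this maximum on a subinterval of length $s/(2p^2)$. Its mean on $[-s,s]$ is therefore at least $1/K$. Define
$$Q(z)=\frac K{2s}\int_{-s}^sP(z+tu)\,dt .$$
Then $|Q|\le K$ on $B(0,2)$. For $z\in B(x,r')$ the integrand has constant sign $y$, so $yQ(z)\ge1$. □

**Two dimension counts.** We need Gaussian vectors in many different hyperplanes that together span only two dimensions. Let $u_1,\dots,u_q$ be unit vectors in a Euclidean space, and let $g,g'$ be independent standard Gaussian vectors. Define
$$g_i=\frac{\langle g,u_i\rangle g'-\langle g',u_i\rangle g}{\sqrt{\langle g,u_i\rangle^2+\langle g',u_i\rangle^2}}.\tag{1}$$
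Conditioning on the two inner products shows that $g_i$ is a standard Gaussian vector in $u_i^\perp$.

Fix $g,g'$ and points $z_1,\dots,z_q\in\mathbb R^d$. As $G$ ranges over vector fields with coordinates in $\mathcal P_{p-1}$,
$$\text{the vectors }\big(\langle g_i,G(z_i)\rangle\big)_{i\le q}\text{ span a space of dimension at most }2M.\tag{2}$$
Indeed, they depend linearly on the pair $\langle g,G\rangle,\langle g',G\rangle\in\mathcal P_{p-1}$.

For $P\in\mathcal P_p$ define
$$G_P(z)=\tfrac1p\big(pP(z)-\langle z,\nabla P(z)\rangle,\ \nabla P(z)\big)\in\mathbb R^{d+1}.$$
Its coordinates lie in $\mathcal P_{p-1}$ by Euler's identity, and $\langle G_P(z),(1,z)\rangle=P(z)$. For a disc $D$, let $\Pi_D$ be the orthogonal projection onto the hyperplane spanned by $\{(1,z):z\in D\}$. Set
$$\alpha_D(P)=\arcsin\frac{P(c_D)}{|(1,c_D)|\,|\Pi_DG_P(c_D)|},$$
with value $0$ if the denominator vanishes. For $y=\pm1$, define the *score*
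$$a_D^y(P)=\min\{1,\max\{0,72\,y\,\alpha_D(P)/\kappa\}\}.$$
Call $P$ *flat* on $D$ if $|P(c_D)|>\|P\|_D/8$.

**Lemma 4** *If $P$ is flat on $D$, then $a_D^+(P)+a_D^-(P)=1$. For any discs $D_1,\dots,D_q$ and signs $y_1,\dots,y_q$,*
$$\mathbb E_\sigma\sup_{P\in\mathcal P_p}\sum_i\sigma_i\,a_{D_i}^{y_i}(P)=O\big(\sqrt{Mq}/\kappa\big).$$

**Proof.** A unit vector in the range of $\Pi_D$ has the form $b(1,c_D)+(0,v)$, where $|b|\le1$, $|v|\le3$, and $v$ is parallel to $D$. Its inner product with $G_P(c_D)$ is $bP(c_D)+\langle v,\nabla_DP(c_D)\rangle/p$. Bernstein's inequality gives $|\Pi_DG_P(c_D)|\le4\|P\|_D/\kappa$. Since $|(1,c_D)|\le\sqrt5$, flatness implies $|\alpha_D(P)|\ge\kappa/72$. This proves the first claim.

For the second, apply (1) in $\mathbb R^{d+1}$ to the ranges of the $\Pi_{D_i}$, and write $c_i=c_{D_i}$. Sheppard's formula for the correlation of Gaussian signs gives
$$\alpha_{D_i}(P)=\frac\pi2\,\mathbb E_{g,g'}\big[\operatorname{sgn}\langle g_i,(1,c_i)\rangle\cdot\operatorname{sgn}\langle g_i,G_P(c_i)\rangle\big].$$
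Move this expectation outside the supremum and fix $g,g'$. The first sign can be absorbed into $\sigma_i$. By (2), the second is a difference of indicators of two ranges from a range space of VC dimension at most $2M$. Hence $\mathbb E\sup_P\sum_i\sigma_i\alpha_{D_i}(P)=O(\sqrt{Mq})$. The contraction principle finishes the proof. □

The second count uses the standard inequality $\operatorname{tr}A\le\sqrt{\operatorname{rank}A}\,\|A\|_F$, as in [2].

**Lemma 5** *Let $D_1,\dots,D_q$ be discs, $z_i\in D_i$, and $Q_1,\dots,Q_q\in\mathcal P_p$. Suppose that for every $i$ the vector $v_i=\nabla_{D_i}Q_i(z_i)$ is nonzero and*
$$\sum_j|\nabla_{D_i}Q_j(z_i)|^2\le T^2|v_i|^2 .$$
*Then $q\le6MT^2$.*

**Proof.** Apply (1) in $\mathbb R^d$ to the normals of the discs, and set
$$A_{ij}=\langle g_i,v_i\rangle\,\langle g_i,\nabla Q_j(z_i)\rangle/|v_i|^2 .$$
By (2), $A$ has rank at most $2M$. Gaussian moments give $\mathbb EA_{ii}=1$ and $\mathbb EA_{ij}^2\le3|\nabla_{D_i}Q_j(z_i)|^2/|v_i|^2$. Thus $q=\mathbb E\operatorname{tr}A\le\sqrt{2M\cdot3qT^2}$. □

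**Stable weights.** Averaging over subsamples is known to give stability relative to a global bound on the output [19]. Here that would cost a power of $K$. We need stability relative to the actual size of the average. For low-degree polynomials of Gaussians, comparisons of this kind are due to Kane [15] and to Kelley and Meka [16]. The next lemma gives one for bounded functions of any degree and for any seminorm. *Multilinear* means affine in each variable.

**Lemma 6** *There are a number $\Gamma$ with $\Gamma^2=O(\log^5K)$ and a random finite sequence $(t_b)$ with $\sum_b|t_b|\le1$, both depending only on $K$, with the following property. Let $\xi=\sum_bt_b\sigma^b$, where the $\sigma^b$ are uniform in $\{\pm1\}^n$ and independent of each other and of $(t_b)$. Let $f$ be a multilinear map from $[-1,1]^n$ to a finite-dimensional seminormed space $E$, with $\|f\|\le K$ everywhere. With probability at least $3/4$, all linear maps $L:E\to\mathbb R^d$ with $|Lv|\le\|v\|$ satisfy*
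$$\sum_{j=1}^n|L\,\partial_jf(\xi)|^2\le\Gamma^2\max\{1,\|f(\xi)\|\}^2 .\tag{3}$$

**Proof.** We run a random walk along which $\log\|f\|$ tends to increase whenever (3) fails. Let $k=\lceil C_0\log K\rceil$ and $\eta=c_0/(k\log k)$, where $C_0$ is a large and $c_0$ a small absolute constant. Put $\beta=\eta\log(1/\eta)$ and $\Gamma=6k/\eta$.

*The step size.* Let $t$ be a centered Cauchy variable of scale $\eta$, conditioned on $|t|\le1/4$. Then $\mathbb E|t|=O(\beta)$. We claim that every nonzero univariate polynomial $g$ of degree at most $k$ satisfies
$$\mathbb E\log|g(t)|\ge\log\max\{|g(0)|,\ \eta|g'(0)|/k\}-O(k\beta).\tag{4}$$
For the unconditioned variable and $\operatorname{Im}w\ge0$, the Poisson formula gives
$$\mathbb E\log|t-w|=\log|w+\mathrm i\eta|\ge\log\max\{|w|,\eta\}.$$
The same lower bound holds for all complex $w$ by conjugation. Also $\log|t-w|-\log\max\{|w|,\eta\}\le\log(1+|t|/\eta)$, so conditioning loses at most $O(\beta)$ in this bound.

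Now factor $g=c\prod_j(t-w_j)$. The product $|c|\prod_j\max\{|w_j|,\eta\}$ is at least $|g(0)|$ and at least $\eta|g'(0)|/k$. This proves (4).

*The walk.* Start at $\xi^0=0$. Call time $b$ *active* if $\sum_{l\le b}|t_l|\le1/2$. At an active time let $t_{b+1}$ be a fresh copy of $t$, and otherwise let $t_{b+1}=0$. Set $\xi^{b+1}=\xi^b+t_{b+1}\sigma^{b+1}$. We take $\xi=\xi^a$ for an independent uniform $a\in\{0,\dots,k-1\}$. Define
$$N_b=\log\max\{1,\|f(\xi^b)\|\}\in[0,\log K].$$

*Truncation.* Condition on the walk up to an active time $b$, and write $\sigma=\sigma^{b+1}$. Fix any $L$ as in the statement and expand $Lf(\xi^b+t\sigma)=\sum_jF_j(\sigma)t^j$. By multilinearity, the $F_j$ are orthogonal functions of $\sigma$. Since $\xi^b+\sigma/2\in[-1,1]^n$, we get $\sum_j4^{-j}\mathbb E|F_j|^2\le K^2$. Consequently
$$\mathbb E_\sigma\sum_{j>k}4^{-j}|F_j(\sigma)|\le2^{-k}K.\tag{5}$$
This bounds the error of truncating at degree $k$, uniformly for $|t|\le1/4$.

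*Drift.* Suppose (3) fails at $\xi^b$, and fix an $L$ that violates it. Then $F_1=\sum_j\sigma_jL\partial_jf(\xi^b)$ satisfies $\mathbb E|F_1|^2>\Gamma^2e^{2N_b}$ and $\mathbb E|F_1|^4\le3(\mathbb E|F_1|^2)^2$. By the Paley–Zygmund inequality, $|F_1|\ge\Gamma e^{N_b}/2$ with probability at least $3/16$.

On that event use the functional $\ell(v)=\langle F_1,Lv\rangle/|F_1|$. The polynomial $g(t)=\ell(f(\xi^b+t\sigma))$ then has $\eta|g'(0)|/k\ge3e^{N_b}\ge e^{N_b+1}$.

In all other cases use a functional $\ell$, chosen independently of $\sigma$, with $|\ell|\le\|\cdot\|$ and $\ell(f(\xi^b))=\|f(\xi^b)\|$. If $N_b>0$ this gives $|g(0)|=e^{N_b}$. If $N_b=0$ we simply use $N_{b+1}\ge0$.

In every case $N_{b+1}\ge\log\max\{1,|g(t_{b+1})|\}$, and the function $\log\max\{1,|\cdot|\}$ is $1$-Lipschitz. Apply (4) to the truncation of $g$, and (5) to each of the two maps used. Writing $\pi_b$ for the probability that $b$ is active and (3) fails at $\xi^b$, we obtain
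$$\mathbb E[N_{b+1}-N_b]\ge\tfrac3{16}\pi_b-O(k\beta)-2^{1-k}K .$$

Sum over $b<k$. Time $a$ is inactive with probability at most $2k\,\mathbb E|t|=O(k\beta)$. So (3) fails at $\xi$ with probability $O(\log K/k+k\beta+2^{-k}K)$. This is at most $1/4$ for suitable $C_0$ and $c_0$. □

**The learner.** For each $r$-realizable multiset of examples, fix one polynomial as in Lemma 3. Given a sample of size $n$ and a vertex $\theta\in\{\pm1\}^n$, let $f(\theta)$ be the polynomial assigned to the examples with $\theta_i=1$. Extend $f$ multilinearly to $[-1,1]^n$. Its values are convex combinations of the values at vertices. Hence $|f(\theta)|\le K$ on $B(0,2)$, and
$$\theta_i=1\quad\Longrightarrow\quad y_if(\theta)\ge1\text{ on }B(x_i,r').\tag{6}$$

Draw $\xi$ from Lemma 6. Independently declare each index *hard* or *soft* with probability $1/2$. For a hard index let $\theta_i$ be a fresh uniform sign, and for a soft index let $\theta_i=\xi_i$. The learner labels each disc $D$ using the law of the random polynomial $X=f(\theta)$:

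1. If exactly one sign $y$ has $\mathbb E\,a_D^y(X)>1/32$, the label is $y$.
2. Otherwise, let $X$ vote $+1$ if $\max_DX\ge-\min_DX$, and $-1$ if not. The label is the more likely vote, with ties going to $+1$.

The output is the classifier of Lemma 2. This learner is deterministic and ignores the order of the sample.

**Theorem 7** *On every $r$-realizable sample, the number of leave-one-out errors of this learner is*
$$O\Big(\binom{d+p-1}{p-1}\Big(\frac1{r^2-\rho^2}+p^{10}\Big)\Big).$$

**Proof.** Define $f$ and $\theta$ from the whole sample. Let $X_i^\pm$ be $f(\theta)$ with $\theta_i$ replaced by $\pm1$. When example $i$ is deleted, the learner uses exactly the law of $X_i^-$.

By Lemma 2, for each leave-one-out error $i$ we can fix a disc $D_i\subset B(x_i,r')$ that receives label $-y_i$ when $i$ is deleted. These discs do not depend on $\theta$. Let $I_1$ be the set of errors $i$ for which some sign $y$ satisfies
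$$\big|\mathbb E\,a^y_{D_i}(X_i^+)-\mathbb E\,a^y_{D_i}(X_i^-)\big|>1/32,$$
and let $I_2$ be the set of remaining errors.

*Bounding $I_1$.* For $i\in I_1$ choose $\psi_i=\pm a^y_{D_i}$ with $\mathbb E\psi_i(X_i^+)-\mathbb E\psi_i(X_i^-)>1/32$. Let $\chi_i=\theta_i$ if $i$ is hard, and $\chi_i=0$ otherwise. Since $\chi_i$ is independent of the other weights,
$$\mathbb E[\chi_i\psi_i(f(\theta))]=\tfrac14\big(\mathbb E\psi_i(X_i^+)-\mathbb E\psi_i(X_i^-)\big)>\tfrac1{128}.$$
Sum over $I_1$, condition on the set of hard indices, and apply Lemma 4. This gives $|I_1|=O(\sqrt{M|I_1|}/\kappa)$, so $|I_1|=O(M/\kappa^2)$.

*Bounding $I_2$.* Fix $i\in I_2$, and write $y=y_i$ and $D=D_i$. By (6), $a_D^{-y}(X_i^+)=0$, and therefore $\mathbb E\,a_D^{-y}(X_i^-)\le1/32$. Since the label is wrong, rule 1 was not used. It follows that
$$\mathbb E\,a_D^{y}(X_i^-)\le\tfrac1{32},\qquad\mathbb E\,a_D^{y}(X_i^+)\le\tfrac1{16},$$
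and that $X_i^-$ votes wrongly with probability at least $1/2$.

By Lemma 4, each of $X_i^\pm$ is flat on $D$ with probability at most $1/16$. So with probability at least $3/8$, the vote is wrong and neither is flat. This event is independent of whether $i$ is soft.

Now condition on the hard indices and their weights. Apply Lemma 6 to $f$ as a function of the soft weights, with the seminorm $\|\cdot\|_D$. Altogether, with probability at least $\frac12(\frac38-\frac14)=\frac1{16}$, all of the following hold:

- $i$ is soft;
- $X_i^-$ votes wrongly on $D_i$, and neither of $X_i^\pm$ is flat on $D_i$;
- (3) holds for $\|\cdot\|_{D_i}$, with the sum taken over soft indices.

Fix an outcome in which these hold for all $i$ in a set $J$ with $|J|\ge|I_2|/16$. Put $Q_j=\partial_jf(\theta)=(X_j^+-X_j^-)/2$.

For $i\in J$ let $s_i=\max\{\|X_i^+\|_{D_i},\|X_i^-\|_{D_i}\}$. By (6) and convexity, $s_i\ge\max\{1,\|f(\theta)\|_{D_i}\}$. Since the vote is wrong, some point of $D_i$ has $y_iX_i^-=-\|X_i^-\|_{D_i}$. At that point $y_iX_i^+>0$. Therefore $\|X_i^-\|_{D_i}\le2\|Q_i\|_{D_i}$, and the triangle inequality gives $\|Q_i\|_{D_i}\ge s_i/4$.

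On the other hand, $|Q_i(c_{D_i})|\le s_i/8$ because neither polynomial is flat. So some $z_i\in D_i$ has
$$|\nabla_{D_i}Q_i(z_i)|\ge s_i/(8\kappa).$$
By Markov's inequality, the map $LP=\frac\kappa{2p^2}\nabla_{D_i}P(z_i)$ satisfies $|LP|\le\|P\|_{D_i}$. Thus (3) gives
$$\sum_{j\in J}|\nabla_{D_i}Q_j(z_i)|^2\le(2p^2\Gamma s_i/\kappa)^2 .$$
Lemma 5 applies with $T=16p^2\Gamma$. Hence
$$|I_2|=O(Mp^4\log^5K)=O\big(Mp^9\log^5(2p/\kappa)\big).$$
This is $O(M/\kappa^2)$ if $1/\kappa\ge p^5$, and $O(Mp^{10})$ otherwise. Since $\kappa^2\ge(r^2-\rho^2)/4$, the theorem follows. □

### 3.2 Lower Bound via Random Interpolation

We first interpolate signs with controlled slope, using the polynomial from [10].

**Lemma 8** *For each $p$ there is a $\gamma_p\in(0,1]$ with the following property. For $d\ge1$ and $0<\gamma\le\gamma_p$ there are $n=\Omega_p(d^{p-1}\min\{d,\gamma^{-2}\})$ unit vectors $w_i\in\mathbb R^d$ such that, for every $\sigma\in\{\pm1\}^n$, some $Q\in\mathcal P_p$ satisfies*
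$$\sigma_iQ(w_i+h)\ge1-|h|/\gamma\qquad\text{for all }i\text{ and all }|h|\le1.\tag{7}$$

**Proof.** For $p=1$, take $n=\min\{d,\lfloor\gamma^{-2}\rfloor\}$ coordinate vectors and $Q(z)=\sum_{i\le n}\sigma_iz_i$. Now let $p\ge2$. We may assume $d$ is large in terms of $p$, since otherwise one point suffices.

Let $m=\lfloor c_pd^{p-1}\min\{d,\gamma^{-2}\}\rfloor$ for a small $c_p>0$. Choose independent uniform vectors $w_1,\dots,w_m\in\{\pm d^{-1/2}\}^d$ and signs $\sigma_j$. Put $Q(z)=2\sum_j\sigma_j\langle w_j,z\rangle^p$. Fix $i$ and condition on $w_i$. Then
$$\tfrac12Q(w_i+h)=\sigma_i(1+\langle w_i,h\rangle)^p+\sum_{k=0}^p\binom pkH_k(h),$$
where $H_k(h)=\sum_{j\ne i}\sigma_j\langle w_j,w_i\rangle^{p-k}\langle w_j,h\rangle^k$.

Fix a unit vector $h$. A summand $Y$ of $H_k(h)$ is symmetric and satisfies $|Y|\le Z^p\le Z^2$, where $Z=\max\{|\langle w_j,w_i\rangle|,|\langle w_j,h\rangle|\}$. The inner products are sub-Gaussian, with $\mathbb Ee^{dZ^2/4}\le3$. For $0\le\lambda\le d/8$ this gives
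$$\mathbb Ee^{\lambda Y}\le1+\tfrac{\lambda^2}2\,\mathbb E\big[Z^{2p}e^{dZ^2/8}\big]\le\exp\big(O_p(\lambda^2d^{-p})\big).$$
By Chernoff's method, for every $s>0$ we have $|H_k(h)|=O_p(s/d+\sqrt{msd^{-p}})$ with probability at least $1-2e^{-s}$.

For $k=0$ take $s=6$. For $k\ge1$ take $s$ to be a sufficiently large multiple of $d$, depending on $p$, and use a union bound over a $1/(4p^2)$-net of the sphere. By homogeneity and Markov's inequality, the maximum of $|H_k|$ on the unit ball is at most twice its maximum on the net. So with probability at least $0.95$,
$$|H_0|=O_p\big(1/d+\sqrt{md^{-p}}\big),\qquad|H_k(h)|=O_p\big(1+\sqrt{md^{1-p}}\big)|h|$$
for all $k\ge1$ and $|h|\le1$. Also $(1+\langle w_i,h\rangle)^p\ge1-p|h|$. For small $c_p$ and $\gamma_p$, these bounds give (7) at index $i$.

It remains to pass from random signs to all signs. Fix vectors for which the expected number of failing indices is at most $m/20$. At least half of all $\sigma$ then have at most $m/10$ failures. There are at most $2^{0.47m}$ such failure sets, so one of them is shared by at least $2^{0.53m-1}$ sign vectors. These have at least $2^{0.43m-1}$ distinct restrictions to the other indices. By the Sauer–Shelah lemma they shatter at least $m/16$ of those indices, which we keep. □

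The next configuration is the two-radius form of robust shattering [18].

**Theorem 9** *Let $d\ge2$, $0<r\le r_p:=\gamma_p/3$, and $0\le\rho\le r$. There are $n=\Omega_p(\nu)$ triples $z_i,x_i^+,x_i^-\in B(0,1)$ with $|x_i^\pm-z_i|=\rho$ such that the sample $\{(x_i^{\sigma_i},\sigma_i)\}_{i\le n}$ is $r$-realizable for every $\sigma\in\{\pm1\}^n$.*

**Proof.** Take $\gamma=3\sqrt{r^2-\rho^2}$ if $\rho<r$, and $\gamma=\min\{\gamma_p,d^{-1/2}\}$ if $\rho=r$. In both cases $\gamma^2>8r(r-\rho)$. Apply Lemma 8 in $\mathbb R^{d-1}$, and set
$$z_i=(w_i/2,0),\qquad x_i^\pm=(w_i/2,\pm\rho).$$
Given $\sigma$, let $P(w,t)=t+\lambda Q(2w)$, where $Q$ is from Lemma 8 and $\lambda=\gamma^2/(4r)$.

A point $(w_i/2+h,t)\in B(x_i^{\sigma_i},r)$ has $\sigma_it\ge\rho-\sqrt{r^2-|h|^2}\ge\rho-r+|h|^2/(2r)$. At this point,
$$\sigma_iP\ge\rho-r+\frac{|h|^2}{2r}+\lambda\Big(1-\frac{2|h|}\gamma\Big)\ge\rho-r+\frac{\gamma^2}{8r}>0,$$
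where the second inequality minimizes over $|h|$. □

**Comment on tightness.** Some upper limit on $r$ is needed for the lower bound. If $\rho=0$, the points in Theorem 9 must be more than $2r$ apart. For fixed $r>1/\sqrt2$, the unit ball contains only a bounded number of such points, whatever the dimension.

## 4 Application in Robust Adversarial Learning

We now convert these bounds into sample complexities, starting with the non-agnostic case.

**Proof of Theorem 1.** An $r$-realizable distribution is also $\rho$-realizable. So $O((\binom{d+p}p+\log\frac1\delta)/\varepsilon)$ samples suffice by [14, 17]. This is the required upper bound when $r^2-\rho^2\le1/d$. In the remaining case, combine Theorem 7 with the leave-one-out argument of Section 2.2.

For the lower bound, take the triples of Theorem 9. Map a labeled element $(i,y)$ of $\{1,\dots,n\}\times\{\pm1\}$ to the example $(x_i^y,y)$. Any distribution consistent with a labeling becomes $r$-realizable. From a learned classifier $h$, predict $h(z_i)$ at $i$. The error of this prediction is at most the $\rho$-error of $h$. For $n\ge2$, Section 2.1 now gives $\Omega((n+\log\frac1\delta)/\varepsilon)$.

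If $d=1$ or $n<2$, then $\nu=O_p(1)$. In that case use two antipodal unit vectors, all of whose labelings are $r$-realizable. □

The agnostic case follows by the compression reduction of [12, 18].

**Theorem 10** *Under the assumptions of Theorem 1, the agnostic robust sample complexity is*
$$\Omega_p\Big(\frac{\nu+\log(1/\delta)}{\varepsilon^2}\Big)\qquad\text{and}\qquad O_p\Big(\frac{\nu\log^2(\nu/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\Big).$$

**Proof.** For the lower bound, apply the preceding reduction to arbitrary distributions. By Theorem 9, the best $r$-error is at most the error of the best labeling.

For the upper bound, the agnostic theorem of [14] gives $O((\binom{d+p}p+\log\frac1\delta)/\varepsilon^2)$, which covers $r^2-\rho^2\le1/d$. Otherwise let $q=O_p(\nu)$ be the bound of Theorem 7. Given $m$ examples, choose a largest $r$-realizable subsample $S$.

For every distribution on $S$, some $3q$ examples from $S$ train a classifier with $\rho$-error at most $1/3$. By minimax and sampling, there are $O(\log m)$ such classifiers such that each example of $S$ is $\rho$-safe for more than half of them. Every example of $S$ is then $\rho$-safe for their majority vote.

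This vote is determined by a list of $O(q\log m)$ examples. Apply Hoeffding's inequality to the unused examples and take a union bound over index lists. With probability $1-\delta/2$, the true and empirical $\rho$-errors of the vote differ by
$$O\Big(\sqrt{(q\log^2m+\log\tfrac1\delta)/m}\Big).$$
By the choice of $S$, its empirical $\rho$-error is at most the empirical $r$-error of every polynomial. One more application of Hoeffding's inequality, to a nearly optimal polynomial, completes the proof. □

## 5 Conclusion & Discussion

For each fixed degree, robust learning of polynomials costs $d^{p-1}$ times as much as robust learning of hyperplanes, apart from the confidence term. The first factor is the dimension of the space containing the partial derivatives. The radii enter only through $r^2-\rho^2$, the squared radius of the disc shared by two $r$-balls whose centers are $2\rho$ apart.

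Our learner averages over all subsamples and does not output a polynomial. We make no claim of computational efficiency, and we do not know whether a proper learner achieves the same bound.

**$\ell_\infty$ perturbations.** Lemma 2 uses the roundness of the Euclidean ball, and (1) uses rotation invariance. Finding the corresponding formula for data in a cube under $\ell_\infty$ perturbations would need other arguments, and we leave it open.

## A Additional Implications

**Growing degree.** The constant in Theorem 7 is absolute, and $\binom{d+p}p/M=(d+p)/p$. The theorem therefore improves on the number of coefficients whenever $p^{10}+1/(r^2-\rho^2)=o(d/p)$. This includes degrees that grow as a small power of $d$.

**Labels at the full radius.** Let $V$ be the largest number of points in $B(0,1)$ all of whose labelings are $r$-realizable. Attias, Hanneke and Mansour [5] show that if the support of the input distribution is known, robust learning at radius $r$ takes $\Theta((V+\log\frac1\delta)/\varepsilon)$ labels.

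Under uniformly random labels on such a set, any learner makes $V/2$ leave-one-out errors on average at $\rho=0$. Theorems 7 and 9 with $\rho=0$, together with $V\le\binom{d+p}p$, thus give $V=\Theta_p(d^{p-1}\min\{d,r^{-2}\})$ for $r\le r_p$. Without knowledge of the support, Theorem 1 shows that $\Omega_p(d^p/\varepsilon)$ labels are needed. For fixed $p$ and $r$, knowing where the inputs lie saves a factor of order $d$.
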